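# Finite Memory and the Expressive Power of the Epistemic μ-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dima, Maubert and Pinchinat proved that the epistemic μ-calculus does not subsume ATL with imperfect information (ATL$_i$) under synchronous perfect recall. We find the exact boundary for agents that have at least two actions and whose indistinguishability relations are right congruences. The calculus subsumes ATL$_i$, with the usual reading of the empty coalition, if and only if all these relations have finite index. Otherwise a fixed formula is inexpressible, whatever relations on histories the calculus is given. We also show that the original counterexample remains inexpressible when past modalities are added. Finally, for rational relations between words with the same first letter, the calculus captures the bisimulation-invariant fragment of MSO with these relations if and only if they are recognizable.

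## 1 Introduction

Under perfect information, the modal μ-calculus $L_\mu$ is the standard against which specification logics are measured. It subsumes Alternating-time Temporal Logic (ATL) [1]. By the theorem of Janin and Walukiewicz [10], it expresses every bisimulation-invariant property of monadic second-order logic (MSO).

Under imperfect information, each agent has a relation that says which histories she confuses. Requiring strategies to respect these relations gives ATL$_i$. Adding a knowledge modality for each relation gives the epistemic μ-calculus $L_\mu^K$ [12]. Bulling and Jamroga [4] separated ATL$_i$ from a related calculus in a memoryless setting, where indistinguishability is part of the model.

For relations fixed on histories, Dima, Maubert and Pinchinat [5] proved that $L_\mu^K$ cannot express $\langle\langle a\rangle\rangle\mathbf F p$ when agent $a$ observes only the passing of time. They left open the extension to other non-recognizable relations. In later work [6] they showed that the Janin–Walukiewicz theorem extends to bounded-memory relations and fails for perfect recall. To our knowledge, the negative results of this line of work all concern particular perfect-recall relations and the calculus without past.

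We go beyond them in three ways.

First, we treat every agent that has at least two actions and whose relation is a right congruence. This means that her new information state depends only on the old one and on the last step. It covers synchronous and asynchronous perfect recall, clocks, counters and stacks. With the usual reading of the empty coalition, $L_\mu^K$ subsumes ATL$_i$ exactly when every agent has finitely many information states (Theorem 10). The negative half holds even if the calculus uses *arbitrary other relations*, computable or not. The same boundary holds for the formula $\langle\langle a\rangle\rangle\mathbf F p$ of [5] (Theorem 11). There we assume that all relations ignore $p$ and, for the *de re* semantics, that the initial information state is never re-entered.

Second, the theorem of [5] still holds, with the same formula and the same agent, when the calculus has past modalities (Theorem 12).

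Third, we consider MSO with arbitrary relations between words that have the same first letter. Its bisimulation-invariant fragment is contained in $L_\mu^K$, under some choice of relations, exactly when each given relation is a finite union of products (Theorem 18). It follows that a rational relation satisfies the Janin–Walukiewicz theorem exactly when it is recognizable (Corollary 19). Both statements hold with or without past.

The positive halves of these results are routine consequences of [10], and the recognizable case is in [5, 6]. Our contribution is the negative halves. They use two existing ideas: hiding spare subtrees below a node where the objective is already met [5], and summarizing a part of a parity game by its possible exits [11, 3]. The main new tool is an exchange principle that allows past modalities and arbitrary relations. It orders the obligations created by all knowledge modalities in a single chain, which leaves only polynomially many behaviours to compare.

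Section 2 fixes the definitions, and Section 3 gives two ways of cutting and pasting trees. We apply them to ATL$_i$ in Section 4 and to MSO in Section 5. Two game-theoretic proofs are given in the appendices.

## 2 Preliminaries

Trees are rooted and at most countably branching. They have no leaves and are labelled by letters of $\Sigma=2^{AP}$, where $AP$ is finite and nonempty. The order of siblings plays no role. The *word* $w(x)\in\Sigma^+$ of a node $x$ lists the labels from the root to $x$. Two nodes are *incomparable* if neither descends from the other. A tree is *regular* if it is finitely branching and has finitely many subtrees up to isomorphism.

### 2.1 Parity games and types

Parity games are played by Eve and Adam, with colours $C(v)$ in $\mathit{Col}=\{0,\dots,\kappa\}$. A player who cannot move loses. Eve wins an infinite play if the least colour seen infinitely often is even.

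For $(\kappa+1)$-tuples of ordinals, write $r\trianglerighteq_c r'$ if $(r_0,\dots,r_c)\ge(r'_0,\dots,r'_c)$ lexicographically, with strict inequality when $c$ is odd.

**Proposition 1** (signatures [7, 13]). *Let $W$ be Eve's winning region. There are a positional strategy $\sigma$, winning on $W$, and a map $\rho$ from $W$ to tuples of ordinals such that every move $v\to v'$ from $W$ allowed by $\sigma$ satisfies $v'\in W$ and $\rho(v)\trianglerighteq_{C(v)}\rho(v')$.*

Consider a chain $r^0\trianglerighteq_{c_0}r^1\trianglerighteq_{c_1}\cdots$. The definition gives $r^0\trianglerighteq_c r^k$ for $k\ge1$ and $c=\min_{i<k}c_i$. If the chain is infinite, well-foundedness forces $\liminf c_i$ to be even.

The next definition is a variant of the strategy profiles of [11, 3].

**Definition 2.** Let $I$ be a set of positions. The *$I$-type* of a position $v$ is the family of all $P\subseteq I\times\mathit{Col}$ for which Eve has a strategy from $v$ such that every outcome

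- either avoids $I$ and is won by Eve,
- or first meets $I$ in a position $u$ with $(u,c)\in P$, where $c$ is the least colour seen up to and including $u$.

The $\emptyset$-type of $v$ says whether $v$ is winning. If $v\in I$, its $I$-type depends only on $v$ and its colour. The following composition lemma is proved in Appendix A.

**Lemma 3.** *Let $J\subseteq I$ be sets of positions common to two games $G$ and $G'$, with the same colours in both. Suppose that each $u\in I\setminus J$ has the same owner in both games, and that its successors realize the same set of $I$-types in both. If $v$ in $G$ and $v'$ in $G'$ have the same $I$-type, then they have the same $J$-type. In particular, this holds when $v=v'\in I$.*

### 2.2 Epistemic μ-calculus

A *relation profile* $\mathcal R$ is a finite family of arbitrary binary relations $R_i$ on $\Sigma^+$. For nodes, $x\,R_i\,y$ means $w(x)\,R_i\,w(y)$. The formulas of $L_\mu^K$ are
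$$\varphi::=X\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid K_i\varphi\mid\mu X.\varphi,$$
where $X$ occurs positively in the body of $\mu X.\varphi$. The formula $\Diamond\varphi$ holds at $x$ if some child satisfies $\varphi$, and $K_i\varphi$ holds at $x$ if all $y$ with $x\,R_i\,y$ do. The calculus *with past*, $L_\mu^{K,-}$, also has $\Diamond^-\varphi$, which says that the parent exists and satisfies $\varphi$. A tree satisfies a sentence if its root does.

We use the standard evaluation game [9], which applies to any transition system with several relations. Put $\varphi$ in negation normal form and let $Q$ be its set of subformulas. Positions are pairs $(x,q)$ with $q\in Q$. The colour depends only on $q$, and the owner only on $q$ and the label of $x$. Depending on $q$, a move stays at $x$, goes to a child, goes to the parent, or *jumps* along some $R_i$. Eve wins from $(x,\varphi)$ if and only if $\varphi$ holds at $x$.

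**Definition 4.** A *system of views* for $\mathcal R$ is a right congruence on $\Sigma^+$ such that the truth of $u\,R_i\,v$ depends only on the classes of $u$ and $v$. The *view* of a node is the class of its word.

Equality is a system of views for every profile. A profile *ignores $p$* if equality after erasing $p$ from all letters is a system of views for it.

### 2.3 Alternating-time Temporal Logic with imperfect information

There are finitely many agents. Each agent $i$ has a finite set $\mathit{Act}_i$ of at least two actions. Let $\mathit{Act}=\prod_i\mathit{Act}_i$ and $\Gamma=2^{AP}\times\mathit{Act}$, and fix $p\in AP$.

An *arena* is a tree whose root carries a valuation in $2^{AP}$ and whose other nodes carry letters of $\Gamma$. As in [5], joint actions are encoded by extra propositions, which the μ-calculus may use. The possible words of nodes are the *histories* $2^{AP}\cdot\Gamma^*$. An arena is *complete* if every node has a child for every joint action.

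**Definition 5.** A *memory* is an equivalence $\sim$ on histories such that $u\sim v$ implies $u\gamma\sim v\gamma$ for all $\gamma\in\Gamma$. It is *finite* if it has finitely many classes. It *never resets* if, whenever a history is equivalent to its first letter, so are all its nonempty prefixes.

Synchronous and asynchronous perfect recall are memories that never reset. So is every memory that relates only histories of equal length.

Each agent $i$ has a memory $\sim_i$. A *strategy* for $i$ maps $\sim_i$-classes to $\mathit{Act}_i$. It *allows* a finite or infinite path $x_0x_1\cdots$ if the action of $i$ in the label of each $x_{k+1}$ is the one assigned to the class of $w(x_k)$.

ATL$_i$ extends propositional logic with $\langle\langle A\rangle\rangle\mathbf X\varphi$ and $\langle\langle A\rangle\rangle\varphi\,\mathbf U\,\psi$. Such a formula holds at $x$ if the agents of $A$ have strategies such that every infinite path that they all allow from a *starting node* satisfies the temporal objective. There are two usual semantics.

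- In the *objective* semantics, $x$ is the only starting node.
- In the *de re* semantics, the starting nodes are $x$ and all $y$ with $x\sim_i y$ for some $i\in A$.

For nonempty $A$, the second is the semantics of [5]. For $A=\emptyset$, the clause of [5], read literally, has no starting node. We keep $x$, so that $\langle\langle\emptyset\rangle\rangle$ is the usual universal path quantifier. Only Theorem 10 depends on this convention. We write $\mathbf{EX}\varphi$ for $\neg\langle\langle\emptyset\rangle\rangle\mathbf X\neg\varphi$, and $\mathbf F\varphi$ for $\top\,\mathbf U\,\varphi$.

### 2.4 Monadic second-order logic

FO and MSO have label predicates and the child and descendant relations. FO$[\mathcal R]$ and MSO$[\mathcal R]$ also have the relations of $\mathcal R$. Bisimilarity of trees refers to labels and the child relation only.

In two bisimilar trees, call two nodes *linked* if they have the same word and bisimilar subtrees. Linking is a bisimulation, and every node of either tree is linked to some node of the other.

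Let $t^\omega$ be obtained from $t$ by replacing, recursively, every child by countably infinitely many copies. It is bisimilar to $t$.

**Proposition 6** ([10]). *For every MSO sentence $\theta$ there is a sentence $\varphi\in L_\mu$ such that, for all trees $t$, we have $t\models\varphi$ if and only if $t^\omega\models\theta$. In particular, $\varphi$ is equivalent to $\theta$ when $\theta$ is bisimulation-invariant.*

## 3 Cutting and pasting trees

The bounds in both results of this section depend on the formula only, and not on the relations.

**Proposition 7** (copying). *For every sentence $\varphi\in L_\mu^K$ there is $M\ge2$ with the following property. Fix a profile and a system of views for it. Let $y_1,\dots,y_M,z_1,z_2$ be pairwise incomparable nodes of a tree $t$, all with the same view. Let $t[s,s']$ be obtained by replacing the subtrees at $z_1$ and $z_2$ with copies of those at $y_s$ and $y_{s'}$, respectively. Then there are $s\ne s'$ such that $\varphi$ has the same truth value in $t[s,s]$ and in $t[s,s']$.*

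*Proof.* Let $x_1,x_2$ be the parents of $z_1,z_2$. Form a transition system $\mathcal K[s,s']$ from $t$ by deleting the subtrees at $z_1,z_2$ and adding child edges $x_1\to y_s$ and $x_2\to y_{s'}$. The relations $R_i$ between the remaining nodes are kept.

Map $t[s,s']$ to $\mathcal K[s,s']$ by sending each copied node to its original and fixing the others. This map is onto, preserves labels and views, and sends the children of a node onto the children of its image. It is therefore a bisimulation for the child relation and for every $R_i$. So we may evaluate $\varphi$ in $\mathcal K[s,s']$.

Let $I=\{x_1,x_2\}\times Q$. The evaluation games on the systems $\mathcal K[s,s']$ differ only in the moves leaving $I$. Hence the $I$-type of a position does not depend on $(s,s')$.

Associate with $y_s$ the map that sends $q$ to the $I$-type of $(y_s,q)$. The number of such maps is bounded in terms of $\varphi$. If $M$ exceeds this bound, two nodes $y_s\ne y_{s'}$ receive the same map. Apply Lemma 3, with $J=\emptyset$, to the games on $\mathcal K[s,s]$ and $\mathcal K[s,s']$. ∎

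Past modalities defeat this argument, because they can tell a copy from its original. To handle them we exchange two subtrees within a single model.

**Definition 8.** A *trunk* of a tree is a nonempty set $T$ of nodes closed under taking parents. A *hanging subtree* is a subtree whose root is outside $T$ and has its parent in $T$. Two hanging subtrees are of the same *kind* if they are isomorphic and their roots have the same view. The trunk has *width at most $n$* if its nodes have at most $n$ views and the hanging subtrees are of at most $n$ kinds.

**Proposition 9** (exchange). *For every sentence $\varphi\in L_\mu^{K,-}$ there is $k$ with the following property. Fix a profile and a system of views for it. Let $t\models\varphi$ have a trunk of width at most $n$. Let $Z$ be a set of more than $(kn+2)^k$ pairwise incomparable trunk nodes whose parents all have the same view. Then exchanging the subtrees at some two distinct nodes of $Z$ gives another model of $\varphi$.*

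The full proof is in Appendix B. It stops the evaluation game at the first jump, and asks Eve to reach that jump with a signature below a threshold $r$. The resulting games move only along tree edges, and become easier as $r$ grows. Seen from the trunk, they change only $O(n)$ times. The behaviour of a node for all thresholds at once is therefore described by a bounded number of points on a chain of length $O(n)$.

## 4 Inexpressivity

For an agent $a$, put
$$m=\mathbf{EX}p\wedge\mathbf{EX}\neg p,\qquad \Psi_a=\langle\langle a\rangle\rangle(\mathbf{EX}m)\,\mathbf U\,m,$$
$$\Phi_a=(\neg m\wedge\Psi_a)\vee\bigl(m\wedge\mathbf{EX}(\neg m\wedge\Psi_a)\bigr).$$
The word of a node does not determine whether $m$ holds there. So $m$ acts as a proposition that every relation ignores.

**Theorem 10.** *Let each agent have a memory, and fix either semantics. The following are equivalent.*

1. *All the memories are finite.*
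2. *Every ATL$_i$ formula is equivalent on arenas to an $L_\mu$ sentence.*
3. *Every ATL$_i$ formula is equivalent on arenas to an $L_\mu^K$ sentence under the profile $\{\sim_i\}$.*
4. *Each $\Phi_a$ is equivalent on complete regular arenas to an $L_\mu^K$ sentence under some profile.*

*For the objective semantics, $L_\mu^K$ may be replaced by $L_\mu^{K,-}$ in 3 and 4.*

**Theorem 11.** *Let $\sim_a$ be a memory that ignores $p$. For the de re semantics, assume also that it never resets. Let $\mathcal R$ be any profile that ignores $p$. Then $\langle\langle a\rangle\rangle\mathbf Fp$ is equivalent to an $L_\mu^K$ sentence under $\mathcal R$ if and only if $\sim_a$ is finite. This holds over all arenas, and also over complete regular arenas.*

The inexpressibility theorem of [5] is the case of a single *blind* agent, for whom $u\sim_a v$ means $|u|=|v|$, with $\mathcal R=\{\sim_a\}$.

**Theorem 12.** *Let $a$ be a single blind agent with two actions. Let $\mathcal R$ be any profile whose relations depend only on the lengths of their arguments. In either semantics, no sentence of $L_\mu^{K,-}$ under $\mathcal R$ is equivalent to $\langle\langle a\rangle\rangle\mathbf Fp$, even on complete regular arenas.*

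We start with the positive halves, and then build the counterexamples.

**Lemma 13.** *If all agents named in an ATL$_i$ formula have finite memories, the formula is equivalent on arenas to an $L_\mu$ sentence.*

*Proof.* The classes of a finite memory are regular languages, by the Myhill–Nerode theorem. So MSO defines the class of $w(x)$. There are finitely many strategies, and MSO can quantify over paths. By induction, the formula is MSO-definable.

A second induction shows that linked nodes of bisimilar arenas satisfy the same ATL$_i$ formulas. Use the same strategies on both sides, and match starting nodes and paths by linked ones. Being an arena is also MSO-definable and bisimulation-invariant, so Proposition 6 applies. ∎

### 4.1 Skeletons

A *skeleton* is a finitely branching tree, possibly with leaves, whose words are histories. Its leaves are called *traps*. Every other node is declared either a *goal* or *neutral*. A path is *bad* if it contains no goal and is either infinite or ends in a trap.

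Suppose $w(x)$ is a proper prefix of a history $u$. To attach a *branch for $u$* at $x$ is to attach a fresh chain spelling the rest of $u$. Its last node is a trap, and its other nodes are neutral.

We turn skeletons into complete arenas in two ways.

**The $p$-completion** is used when $\sim_a$ ignores $p$ and the skeleton contains no $p$. Its objective is $\mathbf Fp$.

- Add $p$ to the label of each goal.
- For each $\alpha\in\mathit{Act}$, give each trap a new child labelled $(\emptyset,\alpha)$, and each other skeleton node a new child labelled $(\{p\},\alpha)$.
- Recursively, give each new node one child per joint action, with the same valuation as itself.

**The $m$-completion** is used when siblings in the skeleton have equal valuations. Its objective is $(\mathbf{EX}m)\,\mathbf U\,m$. Let $B_\gamma$ be the tree with root label $\gamma$ in which every node has one child for each letter of $\Gamma$.

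- To each goal, attach $B_\gamma$ for all $\gamma\in\Gamma$.
- To each neutral node whose children have valuation $v$, attach $B_{(v,\alpha)}$ for all $\alpha\in\mathit{Act}$.
- To each trap, attach a child labelled $(\emptyset,\alpha)$ for each $\alpha\in\mathit{Act}$. To each of these children, attach $B_{(\emptyset,\beta)}$ for all $\beta\in\mathit{Act}$.

**Lemma 14.** *Let $\sigma$ be a strategy of $a$ and $x$ a skeleton node. In either completion, all infinite paths from $x$ allowed by $\sigma$ satisfy the objective if and only if $\sigma$ allows no bad path from $x$. Every infinite path that starts outside the skeleton satisfies the objective, except those that start below a trap in the $p$-completion.*

*Proof.* In the $p$-completion, $p$ holds exactly at the goals and at the new nodes that are not below a trap. In the $m$-completion, $m$ holds exactly at the goals and in the trees $B_\gamma$, while $\mathbf{EX}m$ fails exactly at the traps. This gives the second claim.

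It also shows that an infinite path from $x$ violates the objective exactly when it is, or begins with, a bad path. By completeness, every finite allowed path extends to an infinite allowed path. This gives the first claim. ∎

### 4.2 Infinite memory

Suppose that $\sim_a$ is infinite, and write it $\sim$.

**Lemma 15.** *There is an infinite word whose nonempty prefixes $h_0,h_1,\dots$ are pairwise inequivalent histories. If $\sim$ ignores $p$, the word can be chosen without $p$.*

*Proof.* Take a shortest history in some class. Its nonempty prefixes are pairwise inequivalent, because $u\sim uv$ implies $uw\sim uvw$. So infinitely many histories have pairwise inequivalent prefixes, and König's lemma gives the word. If $\sim$ ignores $p$, erasing $p$ changes no class. ∎

A *deviation at time $k$* is a history obtained from $h_{k+1}$ by changing the action of $a$ in its last letter. Each time has at least one deviation, and only finitely many.

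Fix an origin $j\in\{0,1\}$, to be chosen below. Given a strategy $\sigma$, take the least $k\ge j$, if there is one, such that $\sigma(h_k)$ differs from the action of $a$ in the last letter of $h_{k+1}$. The deviation at time $k$ with action $\sigma(h_k)$ is the *first deviation* of $\sigma$. For a deviation $d$ at a time at least $j$:

- $\sigma$ allows a path leading from the word $h_j$ to the word $d$ exactly when $d$ is its first deviation;
- some strategy has first deviation $d$, since the $h_k$ are pairwise inequivalent.

Call $d$ *returning* if the semantics is de re and $d\sim h_j$. We choose $j$ so that infinitely many deviations are not returning. For the objective semantics, $j=0$ works. It also works if $\sim$ never resets, since a deviation at a time $k\ge1$ has the prefix $h_1\not\sim h_0$. In the remaining case, at least one of the two values works, since no history is equivalent to both $h_0$ and $h_1$.

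Given $M\ge2$, choose distinct non-returning deviations $d_1,\dots,d_M$ at times at least $j+2$. Let $N$ be larger than all these times. The skeleton $\mathcal S[s,s']$ has a neutral node $o$ with word $h_j$. If $j=1$, the root is a goal whose only child is $o$. At $o$ we attach the following.

- **(a)** A branch for $h_N$.
- **(b)** A chain for each deviation $d\notin\{d_1,\dots,d_M\}$ at a time in $[j,N)$. If $d$ is not returning, this is a branch for $d$. If $d=h_jv$ is returning, it is an infinite chain of neutral nodes spelling $v^\omega$.
- **(c)** A goal with word $h_{j+1}$. It has neutral children $y_1,\dots,y_M$ with word $h_{j+2}$. Each $y_l$ carries a branch for every $d_i$ with $i\ne l$.
- **(d)** A neutral node with word $h_{j+1}$. It has two children $z_1,z_2$, the roots of copies of the subtrees at $y_s$ and $y_{s'}$.

Siblings have equal valuations, and the completions of this skeleton are regular.

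**Lemma 16.** *In the $m$-completion of $\mathcal S[s,s']$, the formula $\Psi_a$ holds at $o$ if and only if $s=s'$. Under the hypotheses of Theorem 11, with $j=0$ and no $p$ in the $h_k$, the same is true of $\langle\langle a\rangle\rangle\mathbf Fp$ in the $p$-completion.*

*Proof.* Consider first the infinite chain of a returning deviation $d=h_jv$. Since $\sim$ is a right congruence, $h_jv^iv'\sim h_jv'$ for all $i$ and all prefixes $v'$ of $v$. So the nodes of this chain that are equivalent to $o$ are those with words $h_jv^i$. From each of them, and from $o$, a strategy allows the rest of the chain exactly when its first deviation is $d$.

Now consider the bad paths from $o$. A strategy allows none of those in (a) and (b) exactly when its first deviation is some $d_i$. No bad path from $o$ passes through (c). A strategy with first deviation $d_i$ allows no bad path through (d) exactly when $i=s$ and $i=s'$.

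By Lemma 14, the formula fails at $o$ when $s\ne s'$. When $s=s'$, a strategy $\sigma$ with first deviation $d_s$ achieves the objective from $o$.

For the de re semantics, we must also check $\sigma$ from the other nodes equivalent to $o$. Every skeleton node outside the infinite chains has as its word some $h_k$ or a non-returning deviation. Among these nodes, only $o$ is equivalent to $o$. On the infinite chains, $\sigma$ succeeds by the first paragraph.

Outside the skeleton, Lemma 14 leaves only the nodes below a trap in the $p$-completion. In that case $j=0$ and $\sim$ never resets. If such a node were equivalent to the root, the trap above it would be too, which we have just excluded. ∎

*Proof of Theorem 11.* If $\sim$ is finite, use Lemma 13. Otherwise, suppose that $\varphi$ is equivalent to $\langle\langle a\rangle\rangle\mathbf Fp$ on complete regular arenas. Take $M$ from Proposition 7, and let $t$ be the $p$-completion of $\mathcal S[1,1]$ with $j=0$.

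The words of $y_1,\dots,y_M,z_1,z_2$ agree after erasing $p$, so we may give these nodes the same view. The tree $t[s,s']$ is the $p$-completion of $\mathcal S[s,s']$. By Lemma 16, it satisfies $\varphi$ exactly when $s=s'$. This contradicts Proposition 7. ∎

*Proof of Theorem 10, without past.* Lemma 13 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate.

For $4\Rightarrow1$, suppose that $\sim_a$ is infinite. In the $m$-completion of $\mathcal S[s,s']$, the root satisfies $\Phi_a$ exactly when $o$ satisfies $\Psi_a$. Indeed, if $j=0$, the root is $o$ and does not satisfy $m$. If $j=1$, the root satisfies $m$, and $o$ is its only child that does not.

So $\Phi_a$ holds exactly when $s=s'$. Here $y_1,\dots,y_M,z_1,z_2$ have the *same word*. Proposition 7 therefore applies to every profile, with equality as the system of views. It shows that no $L_\mu^K$ sentence is equivalent to $\Phi_a$ on these arenas. ∎

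### 4.3 Adding the past

*Proof of the last assertion of Theorem 10.* Only $4\Rightarrow1$ needs a proof. Let $\sim_a$ be infinite and take $j=1$. The semantics is objective, so no deviation is returning. Let $D$ contain one deviation at each of the times $2,\dots,n+1$, and put $N=n+2$.

Build a skeleton whose root is a goal with word $h_0$. For each nonempty proper subset $E$ of $D$, the root has a neutral child $o_E$ with word $h_1$. At $o_E$ we attach:

- a branch for $h_N$, and one for each deviation outside $D$ at a time in $[1,N)$;
- a neutral child $y_E$ with word $h_2$, carrying branches for the members of $E$;
- a neutral child $z_E$ with word $h_2$, carrying branches for the members of $D\setminus E$.

Let $t$ be the $m$-completion. Every strategy allows a bad path from each $o_E$, so $t\models\neg\Phi_a$.

Take words as views. The root and the nodes $o_E,y_E,z_E$ form a trunk with three views. Each hanging subtree is some $B_\gamma$ or the completion of one of $O(n)$ branches. So the width is $O(n)$, while there are $2^n-2$ nodes $z_E$.

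Suppose that $\varphi\in L_\mu^{K,-}$ defines $\Phi_a$ on complete regular arenas. For large $n$, Proposition 9 gives $E\ne E'$ such that exchanging the subtrees at $z_E$ and $z_{E'}$ preserves $\neg\varphi$. By symmetry, assume there is $d\in E'\setminus E$. After the exchange, there is no branch for $d$ below $o_E$. A strategy with first deviation $d$ then witnesses $\Psi_a$ at $o_E$. So the new arena, which is complete and regular, satisfies $\Phi_a$. This is a contradiction. ∎

*Proof of Theorem 12.* The root is alone in its class, so the two semantics agree there. Strategies are sequences of actions. Take a neutral root with one branch for each sequence of $2n$ actions, all valuations being empty, and let $t$ be the $p$-completion. Every strategy allows one of the branches, so $t\not\models\langle\langle a\rangle\rangle\mathbf Fp$.

Take lengths as views and the skeleton as trunk. The width is at most $2(2n+1)$. For each sequence $u$ of $n$ actions, let $z_u$ be the node at depth $n+1$ on the branch for $uu$. There are $2^n$ such nodes, and their parents have the same view.

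Suppose that $\varphi$ defines $\langle\langle a\rangle\rangle\mathbf Fp$ on complete regular arenas. For large $n$, Proposition 9 gives $u\ne v$ such that exchanging the subtrees at $z_u$ and $z_v$ preserves $\neg\varphi$. The result is the $p$-completion of the skeleton in which the branches for $uu$ and $vv$ have become branches for $uv$ and $vu$. No branch for $uu$ remains, so a strategy that begins with $uu$ ensures $\mathbf Fp$. This is a contradiction. ∎

**Remark 17.** In Theorem 11, we can neither drop the hypothesis on $\mathcal R$ nor allow the past. Consider a single agent on complete, finitely branching arenas. By König's lemma, a winning strategy reaches $p$ within a bounded time.

For the blind agent, let $u\,R\,v$ mean that $u$ and $v$ have the same actions and that $v$ contains no $p$. Under $R$, the sentence $\mu X.(K\bot\vee\Diamond X)$ defines $\langle\langle a\rangle\rangle\mathbf Fp$.

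For a synchronous perfect-recall agent who sees her own actions, the formula is defined under her own relation by
$$\mu X.\Bigl(K\,\mu Y.(p\vee\Diamond^-Y)\ \vee\ \bigvee_{b\in\mathit{Act}}K\Box(p_b\to X)\Bigr),$$
where $p_b$ is the proposition for action $b$.

## 5 Expressive completeness

The words of two nodes of a tree begin with the same letter, so other pairs of words are irrelevant. In this section we assume that relations contain no other pairs.

The *row* of $u$ in $R$ is $\{v\mid u\,R\,v\}$, and *columns* are defined symmetrically. The relation has *finite rank* if it has finitely many distinct rows. Equivalently, it is a finite union of products of languages. It is *recognizable* if these languages can be chosen regular.

**Theorem 18.** *For every profile $\mathcal R$, the following are equivalent.*

1. *Every relation of $\mathcal R$ has finite rank.*
2. *There is a profile $\mathcal R'$ such that every bisimulation-invariant MSO$[\mathcal R]$ sentence is equivalent to an $L_\mu^K$ sentence under $\mathcal R'$.*
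3. *Every bisimulation-invariant FO$[\mathcal R]$ sentence is equivalent on regular trees to an $L_\mu^{K,-}$ sentence under some profile.*

*Proof.* $1\Rightarrow2$. Write the relations as finite unions of products of languages taken from a list $L_1,\dots,L_l$. Let $t^+$ extend $t$ with new propositions $\ell_i$, true at $x$ when $w(x)\in L_i$. An MSO$[\mathcal R]$ sentence $\theta$ about $t$ translates into an MSO sentence $\theta^+$ about $t^+$. Let $\varphi$ be given by Proposition 6 for $\theta^+$. We have $(t^\omega)^+=(t^+)^\omega$. So, if $\theta$ is invariant,
$$t\models\theta\iff t^\omega\models\theta\iff(t^+)^\omega\models\theta^+\iff t^+\models\varphi.$$
Put $R'_i=\{(u,u)\mid u\in L_i\}$, and replace $\ell_i$ by $\neg K_i\bot$ in $\varphi$.

The implication $2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose that some $R\in\mathcal R$ has infinite rank. Call a node *marked* if it has two children with different labels. Write $x\approx x'$ for $\forall v\,(x\,R\,v\leftrightarrow x'\,R\,v)$, where $v$ ranges over nodes. Let $\theta$ be the following first-order sentence:

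> For all nodes $y,z$ at depth 2 with the same parent, every marked descendant of $y$ is $\approx$-equivalent to some marked descendant of $z$.

Bisimilar trees have the same words, so linking preserves $\approx$. It also preserves marking. The remaining quantifiers proceed from the root to children and descendants. Hence $\theta$ is bisimulation-invariant.

Fix $n\ge2$. By the pigeonhole principle, there are words $u_1,\dots,u_n$ with distinct rows and with a common prefix $\gamma_0\gamma_1\gamma_2\gamma_3$ of four letters. Choose a set $V$ of at most $n^2$ words, all starting with $\gamma_0$, such that any two of these rows differ on $V$.

Let $U_i$ be a chain spelling $u_i$ without its first three letters. Give its last node two children with different labels, each starting an infinite chain with constant label.

The tree $t$ has a root labelled $\gamma_0$, to which we attach the following.

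- For each $v\in V$, an infinite, eventually constant chain along which the word $v$ is read from the root.
- For each nonempty $E\subseteq\{1,\dots,n\}$, a child $o_E$ labelled $\gamma_1$. It has two children $y_E,z_E$ labelled $\gamma_2$. Each of these carries a copy of $U_i$ for every $i\in E$.

The marked descendants of $y_E$, and those of $z_E$, have exactly the words $u_i$ with $i\in E$. Since all words of $V$ occur in $t$, two such nodes are $\approx$-equivalent exactly when they have the same index. So $t\models\theta$, and exchanging the subtrees at any two distinct nodes $z_E,z_{E'}$ makes $\theta$ false. All these trees are regular.

Take words as views. The root and the nodes $o_E,y_E,z_E$ form a trunk of width at most $n^2+n$, while there are $2^n-1$ nodes $z_E$. Letting $n$ grow, Proposition 9 shows that no $L_\mu^{K,-}$ sentence defines $\theta$ on regular trees, under any profile. ∎

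Call a calculus *expressively complete for $\mathcal R$* if, under $\mathcal R$ itself, it expresses every bisimulation-invariant MSO$[\mathcal R]$ sentence.

**Corollary 19.** *Suppose that each relation of $\mathcal R$ is a right congruence or has regular rows and columns. The latter holds for all rational relations. Then $L_\mu^K$ is expressively complete for $\mathcal R$ if and only if every relation of $\mathcal R$ is recognizable. The same is true of $L_\mu^{K,-}$.*

*Proof.* Recognizable relations are MSO-definable, so Proposition 6 gives completeness, as in [6]. Conversely, completeness gives finite rank by Theorem 18.

A right congruence of finite rank has finitely many classes, all regular, so it is recognizable. In the other case, there are finitely many rows, and hence finitely many columns. For each row $B$, the set $A_B$ of words with row $B$ is a Boolean combination of columns, so it is regular. The relation is the union of the products $A_B\times B$. ∎

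Recognizability is decidable for synchronized rational relations (see [2]) and undecidable for rational relations [8]. It is unaffected by prefixing both arguments with a fixed letter. Expressive completeness is therefore decidable for the first class and undecidable for the second.

## 6 Conclusions

The gap found in [5] is not specific to perfect recall. Among right congruences, the epistemic μ-calculus subsumes ATL$_i$ only for finite memories. Among rational relations, it satisfies the Janin–Walukiewicz theorem only for recognizable ones. In both cases, these are relations for which the plain μ-calculus already suffices.

Three cases are not decided here:

- the comparison with ATL$_i$ for relations that are not right congruences;
- the single formula $\langle\langle a\rangle\rangle\mathbf Fp$ in the de re semantics, for memories that reset;
- expressive completeness, under the given profile, for relations of finite rank with non-regular rows or columns.

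## A Proof of Lemma 3

Let $\sigma$ witness that $P$ belongs to the $J$-type of $v$ in $G$. By symmetry, it suffices to find a witness for $P$ from $v'$ in $G'$.

Eve plays in $G'$ in rounds, while building a shadow play in $G$ that follows $\sigma$. At the start of each round, the two plays are in positions with the same $I$-type, and neither has met $J$ earlier.

Let $P_1$ be the set of pairs $(u,c)$ such that some continuation of the shadow play by $\sigma$ first meets $I$ in $u$, with least colour $c$. Here we count from the current position, inclusive. Continuations that avoid $I$ also avoid $J$, so Eve wins them. Hence $P_1$ belongs to the common $I$-type, and Eve follows a witness for $P_1$ in $G'$.

If the real play avoids $I$ from then on, it avoids $J$ and Eve wins it. Otherwise it first meets $I$ in some $u$ with least colour $c$, where $(u,c)\in P_1$. Extend the shadow play to $u$ with the same least colour. There are three cases.

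- **$u\in J$.** Both plays first meet $J$ in $u$, with the same least colour overall. The resulting pair is in $P$, by the choice of $\sigma$.
- **$u\notin J$ belongs to Eve.** It is not a dead end of $G$, since $\sigma$ loses no play that avoids $J$. She moves by $\sigma$ in $G$, and to a successor of the same $I$-type in $G'$. A new round starts.
- **$u\notin J$ belongs to Adam.** If he cannot move in $G'$, Eve wins. Otherwise his move is matched in $G$ by a move to a successor of the same $I$-type. A new round starts.

If there are infinitely many rounds, both plays avoid $J$ and have the same least colour in each round. Eve wins the shadow play, so she wins the real one. ∎

## B Proof of Proposition 9

Replacing $\varphi$ by $\varphi\vee\varphi$, we may assume that the game does not start with a jump. Put
$$S=Q\times\mathit{Col},\qquad\Theta=S\times2^{S\times\mathit{Col}},\qquad k=2|\Theta|.$$
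Let $T$ be the given trunk.

**Step 1: local games.** Let $q$ be a subformula whose moves are jumps. Positions $(x,q)$ and $(x',q)$, where $x$ and $x'$ have the same view, have the same owner, colour and successors. Merge them into one position, the *hub* $[x,q]$. This does not change the winner. Call the resulting game $G(t)$, and take $W,\sigma,\rho$ from Proposition 1. The initial position $v_0$ is in $W$.

For each $r\in\rho(W)$, define a game $L_r(t)$. Its positions are the triples $(x,q,c)$ with $x$ a node and $(q,c)\in S$. Such a position has the colour $C(q)$.

- If $q$ is not a jump, the owner is that of $(x,q)$. Each move $(x,q)\to(y,q')$ gives a move $(x,q,c)\to(y,q',\min(c,C(q)))$.
- If $q$ is a jump, the position is a dead end. It is won by Eve, that is, owned by Adam, exactly when $[x,q]\in W$ and $r\trianglerighteq_c\rho([x,q])$.

By following $\sigma$ and composing the signature inequalities, Eve wins:

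- **(i)** $L_{\rho(v_0)}(t)$ from $(\text{root},\varphi,\kappa)$;
- **(ii)** $L_{\rho(h)}(t)$ from $(y,q,C(h))$, for every hub $h\in W$ and every move from $h$ to $(y,q)$ allowed by $\sigma$.

Let $t'$ be obtained by exchanging the subtrees at two nodes of $Z$. Regard $t'$ as having the same nodes as $t$, with two parent pointers changed. The two parents have the same view, and views form a right congruence, so every node keeps its view. Hence $G(t')$ has the same hubs as $G(t)$, with the same moves out of them. Define $L_r(t')$ using the same $W$ and $\rho$.

*Claim. If, for all $r$, every position that Eve wins in $L_r(t)$ is also won by her in $L_r(t')$, then $t'\models\varphi$.*

In $G(t')$, Eve starts with a winning strategy of $L_{\rho(v_0)}(t')$, which exists by (i). When she reaches a hub $h$, it lies in $W$. She follows $\sigma$ there if the hub is hers. After the jump she switches to a winning strategy of $L_{\rho(h)}(t')$, which exists by (ii).

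A play with finitely many visits to hubs ends either as a winning local play or at a hub where Adam cannot move. If a play visits hubs $h_0,h_1,\dots$ without end, then $\rho(h_i)\trianglerighteq_{c_i}\rho(h_{i+1})$. Here $c_i$ is the least colour from $h_i$ inclusive to $h_{i+1}$ exclusive. So $\liminf c_i$ is even, and Eve wins. This proves the claim.

**Step 2: counting behaviours.** Let $z$ be a node with parent $x$. Identify both $\{x\}\times S$ and $\{z\}\times S$ with $S$. In $L_r(t)$, define two subsets of $\Theta$:
$$\mathrm{low}_r(z)=\{(s,P)\mid P\text{ is in the }(\{x\}\times S)\text{-type of }(z,s)\},$$
$$\mathrm{up}_r(z)=\{(s,P)\mid P\text{ is in the }(\{z\}\times S)\text{-type of }(x,s)\}.$$

Local games move only along tree edges. So, for fixed $r$, the set $\mathrm{low}_r(z)$ depends only on the subtree at $z$ and the view of $z$. Raising $r$ in the lexicographic order can only turn dead ends that Eve loses into dead ends that she wins. So both sets grow with $r$.

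Let $\Delta(r)$ record the following data:

- for each view occurring in $T$, the jump states $(q,c)$ that Eve wins at nodes with this view;
- for each kind of hanging subtree, the set $\mathrm{low}_r$ of its root.

Then $\Delta(r)$ is a subset of a fixed set of at most $n(|S|+|\Theta|)\le kn$ elements, and it grows with $r$. The thresholds are linearly ordered. So the values of $\Delta$ form a chain with at most $kn+1$ members.

Suppose that $\Delta(r)=\Delta(r')$, and compare $L_r(t)$ with $L_{r'}(t)$ on $I=T\times S$. Owners agree on $I$, by the first part of $\Delta$. A successor of a position of $I$ is either in $I$ or at the root of a hanging subtree. In the latter case, its $I$-type is given by the second part of $\Delta$. So Lemma 3 applies with $J=\{x\}\times S$, for any $x\in T$. It gives $\mathrm{low}_r(z)=\mathrm{low}_{r'}(z)$ and $\mathrm{up}_r(z)=\mathrm{up}_{r'}(z)$ for all $z\in Z$.

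For $z\in Z$, the map $r\mapsto(\mathrm{low}_r(z),\mathrm{up}_r(z))$ is therefore given by a monotone map from this chain to the subsets of a $k$-element set. Such a map is determined by saying, for each element, where it first appears, if it does. There are at most $(kn+2)^k$ possibilities. So there are distinct $z,z'\in Z$ with
$$\mathrm{low}_r(z)=\mathrm{low}_r(z')\quad\text{and}\quad\mathrm{up}_r(z)=\mathrm{up}_r(z')\qquad\text{for all }r.$$

**Step 3: the exchange.** Let $x,x'$ be the parents of $z,z'$ in $t$, and let $t'$ be the tree with the two subtrees exchanged. Fix $r$, and let $O$ be the set of positions at nodes outside both subtrees. We apply Lemma 3 three times to $L_r(t)$ and $L_r(t')$.

First take $I=O$ and $J=\emptyset$. Moves out of $O$ lead to $z$ or $z'$, and these two nodes have the same set $\mathrm{low}_r$. So each position of $O$ has the same winner in both games.

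Next let $J$ consist of the positions at the exchanged child of $x'$. That is, identify $\{z'\}\times S$ in $L_r(t)$ with $\{z\}\times S$ in $L_r(t')$. Take $I=O\cup J$. The only moves from $O$ that leave $I$ lead to the exchanged child of $x$, which has the same set $\mathrm{low}_r$ in both games. So the positions at $x'$ have the same $J$-types in both games. This says that $\mathrm{up}_r(z)$, computed in $t'$, equals $\mathrm{up}_r(z')$, computed in $t$. By Step 2, it also equals $\mathrm{up}_r(z)$, computed in $t$.

Finally let $I$ consist of the positions in the subtree at $z$, and let $J=\emptyset$. The only moves out of $I$ lead to the parent of $z$. The $I$-types there are given by $\mathrm{up}_r(z)$, which is the same in both games. So each position of $I$ has the same winner in both games. The symmetric argument applies to the subtree at $z'$.

Thus $L_r(t)$ and $L_r(t')$ have the same winning region for every $r$. By the claim of Step 1, $t'\models\varphi$. ∎
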